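# The Limits of Lyapunov Density Models: Minimax Rates for Staying In-Distribution in Finite Deterministic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov density model (LDM) keeps an agent in-distribution by looking ahead to the lowest data density it will have to visit. Both the density and the LDM must be learned from samples. How much data does it take to stay in-distribution, by this method or any other? We answer this for deterministic systems with $S$ states and $A\ge2$ actions, given $n$ independent transitions from an unknown stationary distribution that also supplies the initial state. For horizon $T$, let $\tau=\min\{T,\lfloor S/2\rfloor\}$. As $\tau\to\infty$, the minimax probability of leaving the support is
$$(1+o(1))\min\Big\{1,\frac{(\ln 2)^2\,\tau(S-\tau)}{n\ln\tau}\Big\},$$
and the greedy controller of the count-based LDM attains it. For staying above a density level $c$, we determine the minimax probability up to universal constants: $\ln\tau$ is replaced by $\ln(1+\min\{\tau,1/(Anc)\})$. A limited random search attains this rate. At positive levels, the same greedy LDM controller can fail with probability tending to one on instances where behavior cloning succeeds.

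## 1 Introduction

A controller learned from logged transitions can be trusted only where those transitions provide evidence. Kang et al. (2022) turned this observation into a control objective: keep the data density $P(s_t,a_t)$ above a level $c$ along the whole trajectory. Their Lyapunov density model solves this problem when the density and the dynamics are known. For a learned LDM, their guarantee assumes an accurate log-density model, and it depends on a regression error and a system-dependent constant. It does not tell us what the best learner could do with the same data.

How many transitions are needed *to remain in the distribution that generated them*? One might expect the problem to be easy, since the agent only has to go where the data are. With two actions, $n\gg S$ transitions already determine the density in total variation, and they determine the dynamics on almost all of its mass. However, a long trajectory may have to cross a region of very small mass. The agent can choose its route through that region, but it needs a route that it knows at every step.

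This work resolves the tradeoff for finite deterministic systems, with independent transitions and an initial state drawn from a stationary distribution. Our main contributions are lower bounds for every controller, together with matching upper bounds. Staying in the support forever with a fixed failure probability $\varepsilon$ takes $(1+o(1))(\ln2)^2S^2/(4\varepsilon\ln S)$ transitions in the worst case. For this task the count-based LDM cannot be improved even in the leading constant, and controllers with bounded lookahead lose a factor of order $\log S$.

A positive density level changes the picture. A recorded transition may then be out of distribution, and we construct systems in which such transitions form convincing false routes. These limit what any learner can gain from search.

## 2 Related works

Several methods constrain a policy to its training data. Liu et al. (2020) filter Bellman backups by a density threshold, and Li et al. (2023) show that pessimistic offline RL tends to remain in the data support. Han et al. (2026) use LDMs for test-time adaptation. Wang and Zhang (2026) recover behavior-supported viable sets, assuming pointwise bounds on estimation error. These works provide methods and sufficient conditions, whereas we ask for the minimax failure probability.

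The closest statistical work is on tabular imitation learning. Ross and Bagnell (2010) showed that cloning errors compound over the horizon $H$. Rajaraman et al. (2020) proved that the minimax suboptimality from $N$ trajectories of a deterministic expert is of order $SH^2/N$ when the transitions are unknown. Their missing-mass and coupling argument adapts to our problem and gives the bound $O(S\tau/n)$ at $c=0$, recorded in Proposition 5.1(a). We show that the optimal rate is smaller by a logarithm and identify its constant. Zurek et al. (2025) give nearly matching bounds for average-reward offline RL under coverage of a target policy. We have no target policy, and the freedom to choose among many poorly covered routes determines our rate.

Our proofs borrow several standard devices. Running a Markov chain from stacks of transitions is due to Diaconis and Fulton (1991) and Wilson (1996). Lemma A.1 is a form of the cycle formula for stationary measures. Appendix B.3 uses a switching argument of the kind common in random graph theory. The one-variable optimization that produces $(\ln2)^2$ is familiar from Bloom filters (Broder and Mitzenmacher, 2004). Harm from excessive search is also known in best-of-$N$ selection (Gao et al., 2023).

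## 3 Problem Formulation

Let $s_{t+1}=f(s_t,a_t)$ be a system with $S\ge2$ states and $A\ge2$ actions. Let $P(s,a)$ be a probability mass function with state marginal $q$. We assume that $P$ is *stationary*:
$$q(s')=\sum_{(s,a):\,f(s,a)=s'}P(s,a)\qquad\text{for all }s'.\tag{1}$$
Thus $P$ is a steady state of the behavior policy $\pi(a\mid s)=P(s,a)/q(s)$. Under (1), an agent that knows $P$ can stay in its support forever.

For $c>0$, the in-distribution set is $\mathcal D_c=\{(s,a):P(s,a)\ge c\}$. We let $\mathcal D_0$ be the support of $P$.

A *controller* receives $n\ge1$ independent transitions $(s,a,f(s,a))$ with $(s,a)\sim P$. It knows $S,A,c$ and the horizon $T\in\{1,2,\dots,\infty\}$, but neither $f$ nor $P$. It starts from an independent $s_0\sim q$, observes the states it visits, and may use memory and randomness.

**Definition 3.1 (Minimax Risk).** The *risk* of a controller is the probability that $(s_t,a_t)\notin\mathcal D_c$ for some $0\le t<T$. The minimax risk $\mathfrak R$ is the infimum over controllers of the worst-case risk over all $(f,P)$ satisfying (1).

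Throughout, we write
$$\kappa=(\ln2)^2,\qquad \tau=\min\{T,\lfloor S/2\rfloor\},\qquad B=\min\Big\{\tau,\frac1{Anc}\Big\},$$
with $B=\tau$ when $c=0$. The symbols $\asymp$ and $\gtrsim$ hide universal constants. A state is *seen* if the data contain a transition out of it.

## 4 Background on LDMs

The maximal LDM of Kang et al. (2022) is
$$G(s_0,a_0)=\min_{a_1,a_2,\dots}\ \max_{t\ge0}\ -\ln P(s_t,a_t).$$
They compute it by iterating a min–max backup. We use its exact, undiscounted, count-based version.

**Definition 4.1 (Empirical LDM).** Let $N(s,a)$ be the number of occurrences of $(s,a)$ in the data, and let $\hat E=-\ln(N/n)$. Set $\hat G_0=\hat E$ and
$$\hat G_{j+1}(s,a)=\max\Big\{\hat E(s,a),\ \min_{a'}\hat G_j(f(s,a),a')\Big\}.$$
The value is $+\infty$ at unrecorded pairs, so only recorded values of $f$ are needed. The *greedy LDM controller* plays a minimizer of $\hat G_{T-1-t}(s_t,\cdot)$, using $\lim_j\hat G_j$ when $T=\infty$.

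By dynamic programming, this controller follows a length-$T$ trajectory from $s_0$ whose smallest count is as large as possible.

## 5 Control with a Limited Search

Our upper bounds come from a procedure that tries only $m$ routes and never reuses a sample.

> **Algorithm 1: Limited search**
>
> 1. Sort the transitions into one stack per state, in order of appearance.
> 2. Run $m$ rollouts from $s_0$, one after another. At each step, remove the top transition from the current state's stack and follow it.
> 3. A rollout is *complete* once it has made $T$ steps or returned to one of its own states. It *aborts* if it needs a transition from an empty stack.
> 4. Execute the first complete rollout, repeating its loop if it has one. If there is none, act arbitrarily.

For $m=1$ this is behavior cloning: at each state, play the first action recorded there.

**Proposition 5.1.** *The following hold for every stationary instance.*

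*(a) With $m=1$, the risk of Algorithm 1 is at most $3S\tau(1/n+Ac)$.*

*(b) With $m=\lfloor B/\ln^8B\rfloor$, applied to a Poisson-length prefix of the data, its risk is at most*
$$(1+o(1))\frac{\kappa\,\tau(S-\tau)}{n\ln B},$$
*where the $o(1)$ term depends only on $B$ and vanishes as $B\to\infty$.*

The proof is in Appendix A. The idea is to charge a rollout $\kappa/\lambda$ for visiting a rare state with expected count $\lambda$. A route of total cost $W$ has all its rare states seen with probability at least $e^{-W}$, so $m$ attempts overcome costs up to about $\ln m$. Stationarity bounds the average cost, because the chance of visiting a state is controlled by the same $\lambda$.

## 6 Theoretical Analysis

We now ask whether any controller can improve on Proposition 5.1, first for the support and then for every density level. We then compare LDMs with density models. Proofs are in Appendix B.

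### 6.1 Staying in the Support

**Theorem 6.1.** *Let $c=0$. As $\tau\to\infty$, uniformly in the other parameters,*
$$\mathfrak R=(1+o(1))\min\Big\{1,\frac{\kappa\,\tau(S-\tau)}{n\ln\tau}\Big\}.$$
*The greedy LDM controller attains this bound. The lower bound holds even if $f$ is known.*

Taking $T=\infty$ gives the following.

**Corollary 6.2.** *Let $c=0$ and $T=\infty$, and fix $\varepsilon\in(0,1)$. As $S\to\infty$, the least $n$ with $\mathfrak R\le\varepsilon$ is $(1+o(1))\kappa S^2/(4\varepsilon\ln S)$.*

The lower bound uses the following system.

**Example 6.3 (Ring).** The system $\mathrm{Ring}(h,w,k,\mu)$ has two actions. A *corridor*, which is a path of $h$ states, leads to a binary tree with $w-1$ states, $w$ exits and depth $\lceil\log_2w\rceil$. Each exit leads to a *lane*, which is a path of $k$ states. Every lane leads back to the start of the corridor. Outside the tree, both actions have the same successor.

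Each lane carries unnormalized weight $\mu$. The tree weights are determined by (1), and the corridor carries $w\mu$ on action $0$. At each lane state, one *hidden action* carries all the weight. The hidden actions are independent and uniform.

When $h$ is large, almost all the mass lies in the corridor, yet the agent must cross a lane. If weights are expected counts, a lane is fully seen with probability $(1-e^{-\mu})^k$. The choice $\mu=\ln2$ and $k\approx\log_2w$ blocks all lanes with the fewest states per unit of weight. Theorem 6.1 shows that no stationary system is harder than a union of such rings, to leading order.

### 6.2 Staying Above a Density Level

**Theorem 6.4.** *For all $S,A\ge2$, $n\ge1$, $1\le T\le\infty$ and $c\ge0$,*
$$\mathfrak R\asymp\min\Big\{1,\frac{S\tau}{n\ln(1+B)}\Big\}.$$
*One of the two versions of Algorithm 1 in Proposition 5.1 attains this rate.*

Before truncation at $1$, the rate has three regimes.

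| Density level | Rate | Obstacle |
|---|---|---|
| $Anc\le1/\tau$ | $S\tau/(n\ln(1+\tau))$ | No route is fully recorded |
| $1/\tau<Anc<1/2$ | $S\tau/(n\ln\frac1{Anc})$ | Recorded routes may be false |
| $Anc\ge1/2$ | $S\tau Ac$ | No route stays in $\mathcal D_c$ |

The middle regime needs a different construction. We add *decoy* lanes, each made of two well-sampled pieces joined by one out-of-distribution transition. The lanes are too short to guarantee a gap in every real route. However, a fully recorded lane can always be explained as a decoy, however large its counts are.

### 6.3 LDM vs. Density Model

Kang et al. (2022) give an example in which planning $H$ steps ahead under a density constraint fails. The next result measures the statistical value of lookahead. A controller has *lookahead $H$* if its action at time $t$ depends on the data only through transitions out of states reachable from $s_0,\dots,s_t$ in at most $H$ steps.

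**Proposition 6.5.** *For $c=0$ and $H\ge0$, every controller with lookahead $H$ has worst-case risk $\gtrsim\min\{1,S\tau/(n\ln(H+2))\}$.*

Behavior cloning has lookahead $0$ and matches this bound for bounded $H$. For staying in the support, the LDM therefore saves a factor of order $\log\tau$ in samples over the best controller with bounded lookahead. For $c>0$, the comparison can reverse.

**Proposition 6.6.** *Let $A=2$ and $T=\infty$. For every large $S$ there are a stationary instance and a sample size $n\asymp S^2\ln S/(\ln\ln S)^2$ such that, for $c=2/n$:*

- *the agent can remain in $\mathcal D_c$ forever from every supported state;*
- *behavior cloning has risk $o(1)$;*
- *the greedy LDM controller has risk $1-o(1)$, however it breaks ties.*

Here the greedy controller searches so many routes that it finds an out-of-distribution loop with an accidentally large count.

## 7 Discussion and Future Work

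We determined the worst-case cost of staying in-distribution in finite deterministic systems with stationary data. The count-based LDM is asymptotically optimal for the support, and a limited search is rate-optimal at every density level. The lower bounds apply to every learner in this model, whatever its function class, discount or density estimator.

The upper bounds rely on finiteness and exact stationarity, and they do not optimize a reward. The lower bounds rely on independent transitions, so complete trajectories may be more informative. We also leave open the leading constant in the middle regime, and the rate in that regime when $f$ is known.

## A Appendix to Section 5

Discard states with $q=0$, which supported actions never reach. An *ideal rollout* $\omega$ from $v$ follows $\pi$ until it has made $T$ steps or returned to one of its own states. Write $x\in\omega$ if it takes an action at $x$, and let $p_v(x)=\Pr(x\in\omega)$. We will use $\min\{T,S\}\le3\tau$.

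**Lemma A.1.** *For every set $V$ of states and every state $x$,*
$$\sum_{v\in V}q(v)p_v(x)\le\min\{T,|V|\}\,q(x).$$

*Proof.* Let $(X_t)_{t\in\mathbb Z}$ be the stationary behavior chain, and let
$$E_{v,t}=\{X_{-t}=v,\ X_u\ne v\text{ for }-t<u\le0,\ X_0=x\}.$$
A rollout stops if it returns to $v$, so $q(v)p_v(x)\le\sum_{0\le t<T}\Pr(E_{v,t})$. These events lie in $\{X_0=x\}$. They are disjoint in $t$ for fixed $v$, and disjoint in $v$ for fixed $t$. ∎

**Lemma A.2.** *For $\lambda>0$, we have $1-e^{-\lambda}\ge e^{-\kappa/\lambda}$.*

*Proof.* With $u=e^{-\lambda}$, the claim is $\ln u\,\ln(1-u)\le\kappa$. The left side is symmetric about $1/2$, and its derivative has the sign of $(1-u)\ln(1-u)-u\ln u$. This expression vanishes at $0$ and $1/2$ and is concave between them, so it is nonnegative there. The maximum is therefore at $u=1/2$. ∎

**Proof of Proposition 5.1.** Given the stack sizes $N_x$, the entries are independent draws from $\pi(\cdot\mid x)$, and none is read twice. We may therefore generate the algorithm's run as follows. Draw independent ideal rollouts $\omega_1,\dots,\omega_m$ from $s_0$, independently of the stack sizes. Rollout $i$ follows $\omega_i$ until it completes or meets an empty stack.

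By Lemma A.1, an ideal rollout from $s_0\sim q$ uses $(x,a)$ with probability at most $3\tau P(x,a)$. Summing over pairs outside $\mathcal D_c$ gives
$$\text{risk}\le\Pr(\text{all rollouts abort})+3m\tau SAc.\tag{2}$$
For $m=1$, the first term is at most $3\tau\sum_xq(x)(1-q(x))^n\le3\tau S/n$. This proves (a).

For (b), let $m$ be large and set
$$\ell=\ln m,\qquad \nu=(1-1/\ell)n,\qquad M=m\ell^6,\qquad\theta=\ell-3\ln\ell.$$
Use a prefix of length $\mathrm{Poi}(\nu)$. By Chebyshev's inequality, this exceeds $n$ with probability at most $\ell^2/n$, which we add to the risk. We may then treat the $N_x$ as independent Poisson variables with means $\lambda_x=\nu q(x)$.

Call a state *rare* if $\lambda_x\le8\ell$, and *heavy* if $\lambda_x\ge M$. Define the cost
$$W(\omega)=\sum_{x\in\omega,\ x\text{ rare}}\kappa/\lambda_x,\qquad C_v=\mathbb E_vW.$$
We call an ideal rollout

- *cheap* if $W\le\theta$;
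- *covered* if all its rare states have $N_x\ge1$;
- *fresh* if none of its rare states lies on an earlier ideal rollout.

By Lemma A.2, a given $\omega$ is covered with probability at least $e^{-W(\omega)}$.

Let $U_x=\#\{i:x\in\omega_i\}$, and let $\mathcal E$ be the event that $U_x\le N_x$ at every state that is not rare. On $\mathcal E$, a fresh and covered rollout is complete. Let $F$ be the event that no rollout is both fresh and covered. If all rollouts abort, then $\mathcal E^c$ or $F$ occurs.

*Step 1: states that are not rare seldom run out.* Fix a heavy start $v$. Lemma A.1 gives $p_v(x)\le\lambda_x/M$, so $mp_v(x)\le\lambda_x/4$. Since $\mathbf 1\{U_x>N_x\}\le(2^{U_x}-1)2^{-N_x}$,
$$\Pr{}_v(U_x>N_x)\le(e^{mp_v(x)}-1)e^{-\lambda_x/2}\le mp_v(x)e^{-\lambda_x/4}.$$
Applying Lemma A.1 again,
$$\sum_{v\text{ heavy}}\lambda_v\Pr{}_v(\mathcal E^c)\le3\tau m\sum_{x:\lambda_x>8\ell}\lambda_xe^{-\lambda_x/4}\le\frac{24\tau S\ell}{m}.\tag{3}$$

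*Step 2: for heavy $v$, we have $\Pr_v(F)\le(1+o(1))C_v/\ell$.* If $\Pr_v(\text{cheap})<1/\ell$, then $C_v\ge(1-1/\ell)\theta$ and the claim is immediate. Assume otherwise.

For any cheap $\omega$,
$$\sum_{x\in\omega,\ x\text{ rare}}\lambda_x\le(8\ell)^2\theta/\kappa\le134\ell^3.$$
An independent rollout thus meets its rare states with probability at most $134\ell^3/M$.

Condition on a cheap $\omega_1$. By Chebyshev's inequality, at least $m/(2\ell)$ of the other rollouts are cheap, except with probability $O(\ell/m)$.

For $j<i$, the probability that $\omega_i$ is cheap and shares a rare state with $\omega_j$ is at most $134\ell^3/M$. For $j=1$ this uses the cheapness of $\omega_1$, and for $j>1$ we condition on $\omega_i$. The expected number of cheap rollouts that are not fresh is therefore at most $134m/\ell^3$.

Let $K$ count the cheap, fresh rollouts with $i\ge2$. By Markov's inequality, $K\ge m/(4\ell)$ except with probability $O(\ell^{-2})$, uniformly in the cheap $\omega_1$.

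Fresh rollouts have disjoint sets of rare states, so they are covered independently. Since $\omega_1$ is fresh and $e^{-\theta}=\ell^3/m$,
$$\Pr(F\mid\omega_1,\dots,\omega_m)\le W(\omega_1)(1-\ell^3/m)^K.$$
Finally, $\omega_1$ fails to be cheap with probability at most $C_v/\theta$. Hence
$$\Pr{}_v(F)\le C_v/\theta+C_v\big(e^{-\ell^2/4}+O(\ell^{-2})\big)=(1+o(1))C_v/\ell.$$

*Step 3: averaging over the start.* If $j$ states are heavy, at most $S-j$ are rare. By Lemma A.1,
$$\sum_{v\text{ heavy}}\lambda_vC_v=\sum_{x\text{ rare}}\frac{\kappa}{\lambda_x}\sum_{v\text{ heavy}}\lambda_vp_v(x)\le\kappa\min\{T,j\}(S-j)\le\kappa\tau(S-\tau).$$
The start is not heavy with probability at most $SM/\nu$. Combining these bounds with (2), (3) and $S\le2(S-\tau)$ gives
$$\text{risk}\le\frac{\tau(S-\tau)}n\left[\frac{\kappa+o(1)}{\ell}+O\Big(\frac{m\ell^6}{\tau}+mAnc\Big)\right].$$
For $m=\lfloor B/\ln^8B\rfloor$, the last term is $O(\ell^{-2})$ and $\ell\sim\ln B$. This proves (b). ∎

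## B Appendix to Section 6

### B.1 Reduction to Poisson Counts

A *flow* is a two-action system with weights $\lambda(s,a)\ge0$ that satisfy (1) but need not sum to one. The weight of a state is $\sum_a\lambda(s,a)$. In the *Poisson experiment*, a controller receives $\mathrm{Poi}(\lambda(s,a))$ copies of each transition, independently.

Set $\rho=Anc/4$, and call a pair *light* if its weight is at most $\rho$. A random flow on at most $S-1$ states is *$(\beta,\Phi,\Lambda)$-hard* if:

1. its total weight is always at most $\Lambda$;
2. it has a fixed set of start states whose weights are nonrandom and sum to $\Phi>0$;
3. from each start state, every controller in the Poisson experiment plays a light pair within $T$ steps with probability at least $\beta$, averaged over the flow.

**Lemma B.1.** *If such a flow exists, then $\mathfrak R\ge\beta\Phi/(n+\Lambda)$. If its total weight always equals $\Lambda$, then also $\mathfrak R\ge(\beta-o(1))\Phi/\max\{n,\Lambda\}$ as $\Lambda\to\infty$.*

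*Proof.* We take $P=\lambda/\nu$ for a suitable $\nu\ge n$, and put the remaining mass on a self-loop at an extra state $\bot$. This $P$ is stationary. We show how to simulate $n$ samples from it in the Poisson experiment.

For the first claim, let $\Lambda'$ be the realized total weight. Place the Poisson data independently and uniformly into $n$ bins. Take a uniform element of each nonempty bin, and the loop at $\bot$ for each empty bin. This gives exactly $n$ independent samples from $P$, with
$$\nu=\frac{\Lambda'}{1-e^{-\Lambda'/n}}\in[n,n+\Lambda].$$
The simulation does not need to know $\Lambda'$.

For the second claim, let $n_1=\max\{n,\Lambda\}$ and $\nu=n_1+n_1^{3/4}$. Add $\mathrm{Poi}(\nu-\Lambda)$ copies of the loop at $\bot$ and shuffle. This gives $\mathrm{Poi}(\nu)$ independent samples, which is at least $n$ with probability $1-o(1)$.

To obtain $A$ actions, split each action equally into $\lfloor A/2\rfloor\ge A/3$ copies, and label the samples with uniformly random copies. A leftover action duplicates action $0$ with zero mass. Every copy of a light pair has mass at most $3\rho/(An)=3c/4$, so it lies outside $\mathcal D_c$.

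Now apply hardness to any controller run on the simulated data, and average over the start states. ∎

We will often build a *block* with at most $\tau$ states and take $\lfloor S/(2\tau)\rfloor$ independent copies. This preserves $\beta$ and multiplies $\Phi$ and $\Lambda$ by a factor of order $S/\tau$. In every construction with a corridor, the start states are the corridor states.

### B.2 Proof of Theorem 6.1

Whenever Algorithm 1 completes a rollout, there is a length-$T$ trajectory made of recorded pairs. The greedy LDM controller then follows such a trajectory and stays in $\mathcal D_0$. The bound on aborting in Appendix A therefore gives the upper bound.

For the lower bound, take $g$ independent copies of $\mathrm{Ring}(\tau-2k,w,k,\ln2)$, where
$$k=\big\lceil\log_2\tau+\sqrt{\log_2\tau}\,\big\rceil,\qquad g=\Big\lceil\frac{S}{\tau\ln\tau}\Big\rceil,\qquad w=\Big\lfloor\frac{S/g-\tau}{k+1}\Big\rfloor.$$
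These use at most $S-1$ states. Since $w\le\tau$, the trees have depth at most $k$. Every trajectory from a corridor thus crosses a lane within $\tau\le T$ steps.

Either $g=1$ or $g\tau\le2S/\ln\tau$. In both cases $w\to\infty$ and $gw\sim(S-\tau)/\log_2\tau$. The total weight $\Lambda$ is nonrandom, and
$$\Phi\sim\Lambda\sim gw\tau\ln2\sim\frac{\kappa\tau(S-\tau)}{\ln\tau}.$$

Let $Z_i\sim\mathrm{Bin}(k,1/2)$ count the unseen states in lane $i$ of the starting ring. The dynamics are nonrandom. Given the data, the trajectory is therefore independent of the hidden actions at unseen states, and it stays in the support with probability at most $\max_i2^{-Z_i}$.

For $r=\log_2k$, we have $\mathbb E\,2^{-rZ_i}=2^{-k}(1+1/k)^k\le e2^{-k}$. Hence
$$\mathbb E\max_i2^{-Z_i}\le(ew2^{-k})^{1/r}\le\big(e\,2^{-\sqrt{\log_2\tau}}\big)^{1/r}\to0.$$
Thus $\beta=1-o(1)$, and the second part of Lemma B.1 finishes the proof. ∎

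### B.3 Decoy Lanes

**Lemma B.2.** *If $\tau$ is sufficiently large and $1/\tau<Anc<1/2$, then $\mathfrak R\gtrsim\min\{1,S\tau/(n\ln(1+B))\}$.*

*Proof.* Here $1/(4\tau)<\rho<1/8$. Let $k=\lceil2\ln(1/\rho)\rceil+20$. Then $k\asymp\ln(1+B)$, $k=O(\log\tau)$, and
$$e^k\rho\ge e^{k/2}\ge480k.\tag{4}$$

*The block.* There are levels $r=0,\dots,L$. Level $r$ has $w_r=2^{13+r}$ lanes of $k$ states. They are entered through a binary tree with root $u_r$, whose exits each carry weight $1/8$. All lanes end at one state $z$. A corridor of $\lfloor\tau/2\rfloor$ states carries weight $w_L/8$ into $u_L$. A *plain* lane is as in Example 6.3, with $\mu=1/8$.

Each level $r\ge1$ also has $d_r=w_r/16$ *feeders*. A feeder is a pair of states $(y,y')$ that carry weights $7/8+\rho$ and $1$ on action $0$. At these states, both actions have the same successor. A fixed binary tree rooted at $z$ supplies the corridor and all feeder states.

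An *idle* feeder sends $y$ to $z$ and $y'$ to $u_{r-1}$. An *active* feeder is attached to a lane $x_1,\dots,x_k$ of its level at a position $i$. Writing $x_{k+1}=z$, it turns that lane into a *decoy* as follows:

- $y$ leads to $x_1$, and $y'$ leads to $x_{i+1}$;
- at $x_j$ with $j\ne i$, the hidden action carries $1+\rho$;
- at $x_i$, the hidden action carries $\rho$ to $x_{i+1}$, and the other action carries $1$ to $u_{r-1}$.

Every decoy state has inflow and outflow $1+\rho$. A decoy and its feeder together deliver $1+\rho$ to $z$ and $1$ to $u_{r-1}$, exactly as a plain lane and an idle feeder do. So $u_{r-1}$ always receives $d_r=w_{r-1}/8$, as required. Every state other than $z$ is balanced, and hence so is $z$. All weights outside the lanes are nonrandom.

Each feeder is active independently with probability $1/2$. The active feeders of a level are attached to distinct, uniformly random lanes, at independent uniform positions. Hidden actions are independent and uniform.

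There are $O(w_Lk)$ states outside the corridor. Take the largest $L$ for which the block has at most $\tau$ states, so that $w_L\asymp\tau/k$. Every cycle passes through $z$, which has weight $O(w_L)$. Every state therefore has weight $O(w_L)$, and the block has $\Phi\asymp\Lambda\asymp\tau^2/k$.

*Typical outcomes.* Fix a corridor start and, by conditioning on its randomness, a deterministic controller. An *outcome* consists of the random choices above and the data. Every trajectory reaches $z$ within $T$ steps. Let $\mathcal X$ be the event that it does so without playing a light pair. On $\mathcal X$, it arrives by crossing a plain lane using the hidden actions. Call this the *final lane*.

A feeder is *silent* if it is idle and neither of its states is seen. Feeders are silent independently, with probability at least $e^{-2}/2>1/15$. Call an outcome *typical* if no lane at level $0$ is fully seen and each level $r\ge1$ has at least $d_r/30=w_r/480$ silent feeders. By a union bound and Chebyshev's inequality,
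$$\Pr(\text{not typical})\le2^{13}8^{-k}+\sum_{r\ge1}\frac{60}{d_r}<\frac18.$$

We now turn each typical success into failures with the same data.

*Case 1: the final lane has an unseen state.* Flip the hidden action at its first unseen state. This preserves the probability of the outcome and the trajectory up to that state. There the controller now plays its first light pair, of weight $0$. The map is injective, since the first light pair identifies the flipped state.

*Case 2: the final lane is fully seen.* By typicality, the lane is at a level $r\ge1$. Let $N_1,\dots,N_k\ge1$ be its counts, and let $i$ be the first position with the smallest count. For each silent feeder at level $r$, form a new outcome by attaching that feeder to this lane at position $i$. Keep the data and all hidden actions unchanged.

Only unrecorded pairs change their successors, so the data remain possible. The trajectory is unchanged up to $x_i$. There the controller now plays its first light pair, of weight $\rho$. The new outcome determines the old one, which is recovered by detaching the feeder from the lane where this happens. So all the new outcomes are distinct.

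If $J$ feeders were active at level $r$, the prior probability is multiplied by $1/((w_r-J)k)\ge1/(w_rk)$. The weight of each state in the lane increases by less than $1$, and no other weight changes. The likelihood of the data is therefore multiplied by at least
$$e^{-k}(8\rho)^{N_i}\prod_{j\ne i}8^{N_j}\ \ge\ e^{-k}(8^k\rho)^{N_i}\ \ge\ e^k\rho\ \ge\ 480k.$$
Here we used the minimality of $N_i$, the inequalities $8^k\rho\ge1$ and $8>e^2$, and (4). There are at least $w_r/480$ silent feeders. The new outcomes together are thus at least as probable as the old one.

*Conclusion.* The two cases produce disjoint sets of failures, because their first light pairs have different weights. Hence $\Pr(\mathcal X)-1/8\le\Pr(\mathcal X^c)$, which gives $\beta\ge7/16$. Taking copies of the block gives $\Phi\asymp\Lambda\asymp S\tau/k$, and Lemma B.1 applies. ∎

### B.4 Proof of Theorem 6.4

*Upper bound.* For $B$ above a universal constant $B_0$, use Proposition 5.1(b). Otherwise use part (a), together with
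$$1+Anc\le\frac{1+B}{B}\le\frac{1+B_0}{\ln(1+B)}.$$

*Lower bound for large $\tau$.* Suppose that $\tau$ exceeds a sufficiently large constant $\tau_0$.

- If $Anc\le1/\tau$, use Theorem 6.1 and the fact that $\mathfrak R$ is nondecreasing in $c$.
- If $1/\tau<Anc<1/2$, use Lemma B.2.
- If $Anc\ge1/2$, take copies of the block $\mathrm{Ring}(\lfloor\tau/2\rfloor,\lfloor\tau/4\rfloor,1,\rho)$. All lane pairs are light, so $\beta=1$ and $\Phi\asymp\Lambda\asymp S\tau\rho$. Lemma B.1 gives $\mathfrak R\gtrsim\min\{1,S\tau Ac\}$. This suffices because here $\ln(1+B)\asymp1/(Anc)$.

*Lower bound for $\tau\le\tau_0$.* Take $S-1$ self-looping start states, each with a uniform hidden action of weight $\max\{1,\rho\}$. If $\rho\ge1$, every pair is light. Otherwise the start is unseen with probability $1/e$, so $\beta\ge1/(2e)$. Lemma B.1 gives $\mathfrak R\gtrsim\min\{1,S(1+Anc)/n\}$. This suffices because $1/\ln(1+B)\le1+1/B\le2+Anc$. ∎

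### B.5 Proofs for Section 6.3

**Proof of Proposition 6.5.** If $\tau$ is bounded or $H+2\ge\sqrt\tau$, the claim follows from Theorem 6.4.

Otherwise let $b=\lceil\log_2(H+2)\rceil$ and $k=b+1$. Start from $\mathrm{Ring}(\lfloor\tau/2\rfloor,2^{d+b},k,\ln2)$. Its tree has $2^d$ subtrees with $2^b$ exits each. Call such a subtree, together with its lanes, a *branch*. Insert a path of $H$ states in front of every branch. Take the largest $d$ for which the block has at most $\tau$ states, so that $2^{d+b}\asymp\tau/k$.

Run the controller on the binned sample from Lemma B.1. It must commit to a branch while all branch states are more than $H$ steps away. The transitions it has used by then depend on the branches' Poisson data only through their total count. The branches are exchangeable, so the chosen branch has the same data distribution as a fixed one.

The chosen branch therefore contains a fully seen lane with probability at most $2^b2^{-k}=1/2$. If it contains none, the controller must guess a hidden action. So it fails with probability at least $1/4$. Copies of the block give $\Phi\asymp\Lambda\asymp S\tau/k$, and the averaging in Lemma B.1 proves the claim. ∎

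**Proof of Proposition 6.6.** Let $\ell=\ln S$, and set
$$j=\Big\lfloor\frac{\ell}{2\ln\ell}\Big\rfloor,\qquad k=\Big\lceil\frac{2\ell}{j}\Big\rceil,\qquad w=\Big\lfloor\frac{S}{2k+2}\Big\rfloor,\qquad\mu=\lfloor j/8\rfloor.$$
Take $\mathrm{Ring}(\lfloor S/2\rfloor,w,k,\mu)$ with any fixed hidden actions. At each corridor state, change action $1$ into a self-loop of weight $1$. Let $n$ be the total weight, and let $P$ be the weights divided by $n$. Then $n\asymp Sw\mu\asymp S^2\ell/\ln^2\ell$.

For $c=2/n$ and large $S$, the set $\mathcal D_c$ is the support with the self-loops removed. This proves the first claim. Proposition 5.1(a) bounds the risk of behavior cloning by $O(S^2/n)=o(1)$, which proves the second.

For the third, we use negative association of multinomial counts (Joag-Dev and Proschan, 1983). It implies that the probability that several counts are all at least $j$, or all less than $j$, is at most the product of the individual probabilities. Each of the following events has probability $1-o(1)$.

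1. *Every lane has a state with count less than $j$.* A lane count is at least $j$ with probability at most $(e\mu/j)^j\le e^{-j}$, and $we^{-jk}\le1/S$.
2. *One of the last $\lceil S^{3/4}\rceil$ corridor states has a self-loop with count at least $j$.* Each loop has such a count with probability at least
$$\binom nj n^{-j}(1-1/n)^{n-j}\ge j^{-j}/e\ge S^{-1/2}/e.$$
3. *Every forward corridor pair has count at least $j$.* Its mean is $w\mu\ge S$, so a Chernoff bound and a union bound apply.
4. *The start lies in the corridor, before the states in item 2.* All other states have total mass $o(1)$.

By items 2–4, some infinite trajectory from $s_0$ has all its counts at least $j$. The greedy LDM trajectory then has this property too. By item 1, it never crosses a lane. It must therefore use a self-loop, which lies outside $\mathcal D_c$. ∎
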